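# Haste by Halves: Deriving the Gates and Mixed Selectivity of Feature Learning ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated deep linear networks can reproduce the training of ReLU networks, but their gates have had to be guessed or read off a simulation. We derive the gates. Under a symmetry condition on the data, we prove that gradient descent on a finite one-hidden-layer ReLU network, started from small Gaussian weights, tracks a gated linear network with constant gates and a closed-form learning curve. Only the fastest neurons survive. We then find these neurons exactly for tasks with $N$ items and $C$ contexts, once the common linear pathway has been removed. They have binary responses, they multiply a set of items by a set of contexts, and that set holds *half* of the contexts. Learning speed therefore does not select the pathways active in $C-1$ contexts that were previously attributed to it. For whitened labels we solve the whole trajectory, which ends arbitrarily close to a minimum-norm interpolant. For hierarchical labels we solve the first stage from random weights and all stages from aligned weights. For even $C$, the same law also holds in every minimum-norm solution.

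## 1 Introduction

Solvable theories of learning usually give up either nonlinearity or feature learning. Deep linear networks learn features along explicit sigmoidal curves (Saxe et al., 2014; 2019), but cannot make the meaning of an input depend on its context. Kernel theories handle nonlinear tasks with features that never change (Jacot et al., 2018). Complete analyses of ReLU networks from small weights exist for orthogonal inputs (Boursier et al., 2022; Town et al., 2026), well-separated classes (Min et al., 2024) and XoR (Glasgow, 2024), each with a single output. They do not reach the contextual tasks in which mixed selectivity is studied (Rigotti et al., 2013).

Saxe et al. (2022) proposed that a ReLU network holds a *neural race* among gated linear pathways, and ends up behaving as the Gated Deep Linear Network (GDLN) formed by the winners. Jarvis et al. (2025) named such a GDLN a *Rectified Linear Network* (ReLN). On tasks with $C=3,4,5$ contexts they matched simulations with one common linear pathway and $C$ pathways active in $C-1$ contexts each, and they explained this pattern by learning speed. Both papers supply the gates externally and assume that the weights align. This leaves two questions. Does gradient descent on a ReLU network produce a ReLN? If so, which gates win?

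We answer both for a class of symmetric tasks. Our contributions are the following.

- We prove the neural race for gradient descent from independent Gaussian weights, with no assumption on gates or alignment. The width stays fixed as the initial scale tends to zero (Section 3).
- We solve the race on contextual tasks through a sharp inequality for one ReLU neuron. The winners are active in half of the contexts (Sections 4 and 5).
- For hierarchical labels we give an exact multi-stage solution, and we show that the same law holds for minimum-norm networks (Section 6).

Several ideas come from earlier work. Small neurons align with extremal directions of their correlation with the labels (Maennel et al., 2018), and the global extrema grow first (Tsoy & Konstantinov, 2024; see also Kunin et al., 2025). Infinitely wide networks inherit the symmetries of their data (Hajjar & Chizat, 2022). Extremal neurons certify minimum norm by duality (Bach, 2017; Morwani et al., 2024). Our additions are a stability estimate that carries the race through the nonlinear phase at finite width, and the identification of the winners.

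## 2 Background

Let $X\in\mathbb R^{d\times n}$ have nonzero columns $x_i$, and let $Y$ hold the corresponding labels. Matrix norms are Frobenius norms unless marked, and $\sigma(z)=\max(z,0)$. A neuron $\theta=(a,w)$ has activity $h(w)=\sigma(X^\top w)$ and output $f(\theta)=a\,h(w)^\top$. A network of width $m$ has output $F=\sum_j f(\theta_j)$ and loss $\frac12\|Y-F\|^2$.

A vector $g\in[0,1]^n$ is a *gate of* $\theta$ if $g_i=1$ when $w^\top x_i>0$ and $g_i=0$ when $w^\top x_i<0$. For a residual $R$, define the symmetric linear map
$$M_g(R)\theta=\big(R(g\odot X^\top w),\ X(g\odot R^\top a)\big).$$
Gradient descent is
$$\theta_{j,k+1}=\theta_{j,k}+\eta_kM_{g_{j,k}}(Y-F_k)\theta_{j,k},\qquad \theta_{j,0}=\epsilon\xi_j,\tag{1}$$
where $g_{j,k}$ is any gate of $\theta_{j,k}$ and the $\xi_j$ are independent standard Gaussian vectors. Time is $t_k=\sum_{i<k}\eta_i$. Gradient flow is the continuous version of (1). A GDLN instead fixes each $g_j$ in advance and outputs $\sum_ja_j(g_j\odot X^\top w_j)^\top$.

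The *speed* of $w\neq0$ is $\|Yh(w)\|/\|w\|$. Let $\kappa$ be the largest speed, and suppose $\kappa>0$. Then
$$D(\theta)=\tfrac\kappa2\|\theta\|^2-\langle Y,f(\theta)\rangle\ \ge\ 0.\tag{2}$$
We call the zeros of $D$ *winners*. They are the neurons with $\|Yh(w)\|=\kappa\|w\|$ and $a=Yh(w)/\kappa$, and they include $\theta=0$. Let $U$ be the span of their output weights, and let $Y^\star$ be the projection of $Y$ onto $U$.

A *symmetry* is a permutation matrix $T$ of the datapoints that preserves $X^\top X$ and $Y^\top Y$. It determines orthogonal maps with $OX=XT$ and $QY=YT$, which we take to be the identity on the orthogonal complements of the column spaces. It acts on neurons by $(a,w)\mapsto(Qa,Ow)$. This sends $f(\theta)$ to $Qf(\theta)T^\top$ and preserves $D$. A matrix $F$ is *equivariant* if $QF=FT$ for every symmetry. The matrix $Y^\star$ is equivariant and nonzero.

**Assumption 2.1.** Every equivariant matrix with columns in $U$ is a multiple of $Y^\star$.

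This is a condition on the data alone, and we verify it in every application.

## 3 The ReLN Selected by Gradient Descent

**Informal Theorem 3.1.** From small random weights, each neuron either becomes a winner or stays negligible. The winners keep their directions and learn $Y^\star$ along one logistic curve.

**Theorem 3.1.** *Under Assumption 2.1 there is $\eta_*>0$ with the following property. Fix positive steps with $\sum\eta_k=\infty$ and $\sum\eta_k^2\le\eta_*^2$. There are a constant $\Gamma>0$ and i.i.d. winners $\omega_j=\omega(\xi_j)$ with $\mathbb Ef(\omega_j)=Y^\star$ such that (a) and (b) hold for*
$$\lambda(t)=\Big(1+\frac{\Gamma}{m\epsilon^2}e^{-2\kappa t}\Big)^{-1},\qquad d_k=\|F_k-\lambda(t_k)Y^\star\|+\Big(\sum_j\big\|\theta_{j,k}-\sqrt{\lambda(t_k)/m}\;\omega_j\big\|^2\Big)^{1/2}.$$

*(a) For each $\delta\in(0,1)$ there is $K_\delta$ such that, for every sufficiently large $m$, with probability at least $1-\delta$,*
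$$\limsup_{\epsilon\to0}\ \max_{k:\,\lambda(t_k)\le1-\delta}d_k\le K_\delta/\sqrt m .$$

*(b) Suppose also that $Y^\star=Y$ and that the activities of the winners span $\mathbb R^n$. For each $\delta\in(0,1)$ and every sufficiently large $m$, with probability at least $1-\delta$, the following holds for all small $\epsilon$. We have $d_k\le\delta$ for every $k$, and the weights converge to a network with zero loss. Its squared norm is within $\delta$ of $2\|Y\|^2/\kappa$, which is the minimum over interpolating networks of all widths.*

> **Proof Sketch:** After the fastest possible growth is divided out, a small neuron performs subgradient descent on $D$ and converges to a winner, possibly zero. By symmetry, the mean output of these limits is proportional to $Y^\star$. The difficulty is that winners can sit on kinks, where the gradient is discontinuous. A reflection argument shows that they are nevertheless Lipschitz stable over unlimited time. Interactions between neurons are then summable perturbations. See Appendices A and B.

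The limiting trajectory is that of a GDLN.

**Proposition 3.2.** *Every winner $\omega$ has a gate $g$ with $M_g(Y)\omega=\kappa\omega$. Under Assumption 2.1, $Y^\star=\sum_lf(\omega_l)$ for finitely many winners. With their gates held fixed, the weights $\sqrt{\lambda(t)}\,\omega_l$ solve the GDLN gradient flow exactly and output $\lambda(t)Y^\star$.*

**The XoR transition.** Take the four inputs $(x_1,x_2,\Delta y)$ with $x_1,x_2=\pm1$, label $y=-x_1x_2$ and $\Delta\ge0$. Jarvis et al. predicted a transition at $\Delta=\sqrt{2/3}$ by comparing the speeds of two candidate networks. Whittington & Dorrell (2026) obtained the transition by comparing their energetic costs. Theorem 3.1 proves it for gradient descent.

**Corollary 3.3.** *Theorem 3.1(a) applies with $Y^\star=Y$ and $\kappa=\max(\sqrt{2+\Delta^2},2\Delta)$. For $\Delta<\sqrt{2/3}$ the nonzero winners point at the four datapoints. For $\Delta>\sqrt{2/3}$ they point along $\pm e_3$.*

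Both statements are proved in Appendix C.

## 4 Mixed Selectivity of the Winning Neurons

We use the inputs of Jarvis et al. Item $i\le N$ in context $c\le C$ is encoded as $(e_i,e_c)$, with $N,C\ge2$. Write $w=(u,v)$, and view the activity as the $N\times C$ matrix $h_{ic}=\sigma(u_i+v_c)$. Let $P$ denote centering, in either dimension.

As in their derivation of the contextual dynamics, we fit the common linear pathway first and train on what it leaves. Least squares removes the row and column means, so the remaining labels are $Y=Y^{\rm raw}(P\otimes P)$. We consider two families.

**Whitened labels.** Here $Y^\top Y=P\otimes P$. Every task whose residual has full rank $(N-1)(C-1)$ takes this form once the residual is whitened. The contexts may therefore carry unrelated label structures.

**Hierarchical labels.** This is the task in Section 5 of Jarvis et al. The $N=2^L$ items are the leaves of a binary tree with node–leaf incidence matrix $A$, and the raw label is $(Ae_i,\ e_c\otimes Ae_i)$. For $1\le\ell\le L$, let $P_\ell$ project onto the item vectors that are constant on each node of depth $\ell$ and sum to zero on each node of depth $\ell-1$. On this space $A^\top A$ has eigenvalue $s_\ell^2=2^{L-\ell+1}-1$. Hence
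$$Y=\sum_{\ell=1}^LY_\ell,\qquad Y_\ell=Y(P_\ell\otimes P),\qquad Y^\top Y=\sum_{\ell=1}^Ls_\ell^2\,P_\ell\otimes P .$$

Call $w$ a *rectangle* if the $N+C$ numbers $u_i,-v_c$ have mean zero and take exactly two values. Its activity is then a multiple of $1_I1_S^\top$. Here $I$ is the set of items at the upper value, and $S$ is the set of contexts at the lower value. For $p=|I|/N$ and $q=|S|/C$, define
$$\frac1{\varrho(I,S)}=\frac1{Np(1-p)}+\frac1{Cq(1-q)}+\frac{(p+q-1)^2}{(N+C)\,p(1-p)q(1-q)},\tag{3}$$
with $\varrho=0$ if either set is empty or full.

**Informal Lemma 4.1.** Per unit of weight, no neuron carries more item–context interaction than the best rectangle obtained by thresholding it.

**Lemma 4.1.** *Let $I_\tau=\{i:u_i>\tau\}$ and $S_\tau=\{c:-v_c\le\tau\}$. Then*
$$\|PhP\|^2\le\|w\|^2\max_\tau\varrho(I_\tau,S_\tau).$$
*If $PhP\ne0$, equality holds exactly when $w$ is a rectangle.*

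> **Proof Sketch:** The activity is an integral of rectangles over $\tau$. Both the interaction and the centered weight norm become double integrals over thresholds, and their integrands can be compared pointwise. See Appendix D.

Call $S$ *balanced* if $|S|\in\{\lfloor C/2\rfloor,\lceil C/2\rceil\}$. Let $\kappa_0^2$ be the value of $\varrho$ at $p=\frac12$ and balanced $S$. For even $C$,
$$\kappa_0=\frac12\sqrt{\frac{NC}{N+C}} .$$

**Informal Theorem 4.2.** Gradient descent learns these tasks with binary conjunctive neurons, each active in half of the contexts.

**Theorem 4.2.** *(a) For whitened labels, both parts of Theorem 3.1 apply. The nonzero winners are the rectangles that maximize (3). If $N$ is even, they all have balanced $S$. If $N$ and $C$ are even, they are exactly the rectangles with $|I|=N/2$ and $|S|=C/2$, and $\kappa=\kappa_0$.*

*(b) Consider the hierarchical labels $Y_\ell+\dots+Y_L$, for any $C$ and $\ell$. Theorem 3.1(a) applies with $Y^\star=Y_\ell$ and $\kappa=s_\ell\kappa_0$. The nonzero winners are exactly the rectangles in which $S$ is balanced and $I$ consists of one child of each node of depth $\ell-1$. These rectangles all carry equal shares of $\mathbb E\|\omega\|^2$.*

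The case $\ell=1$ of (b) is the full hierarchical task.

> **Proof Sketch:** Lemma 4.1 gives the winners in (a). For (b), we apply it to pairs of items that separate at level $\ell$ and average over the pairs. The average counts level $\ell$ with weight $1$ and finer levels with weight $\frac12$. This suffices because $s_{\ell+1}^2<s_\ell^2/2$. See Appendix E.

## 5 The Effect of Many Contexts

For $C=3$, neurons active in two contexts win, in a tie with neurons active in one. For every $C\ge4$, neurons gated on in $C-1$ contexts lose. On the hierarchical task, Lemma 4.1 bounds their speed by $s_1\sqrt{1-1/C}$. The winning speed $s_1\kappa_0$ exceeds this by a factor that diverges as $N$ and $C$ grow. For even $C$, the first stage spreads over $2\binom C{C/2}$ pathways.

The reason is that the labels sum to zero over contexts once the common pathway is removed. Sharing a neuron across more than half of the contexts then cancels more signal than it adds.

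For even $N$ and $C$, the theory also fixes the tuning of single neurons. A winner fires on a quarter of the inputs, and its variance divides equally among item, context and interaction. Its preactivation is exactly zero on half of the inputs. A gate satisfying Proposition 3.2 is
$$g_{ic}=\frac{N\,1_S(c)+C\,1_I(i)}{N+C}.$$
To check this, scale $u$ and $v$ to be sign vectors. Then $Y^\top a\propto uv^\top$ and $\sum_cg_{ic}v_c=\sum_ig_{ic}u_i=NC/(2N+2C)$. The effective gate is thus graded, and it approaches a pure context gate when $N\gg C$.

## 6 The Effect of Several Hierarchical Levels

We now consider all levels of the hierarchy together. A neuron is *gated by* $S$ if $u_i+v_c\ge0$ for all $i$ and $c\in S$, and $u_i+v_c\le0$ otherwise. We write $\|\cdot\|_*$ for the nuclear norm. Minimum norms are taken over all widths.

**Theorem 6.1.** *Consider the hierarchical task.*

*(a) Let $\lambda_\ell\in(0,1)$ be any solutions of $\dot\lambda_\ell=2s_\ell\kappa_0\lambda_\ell(1-\lambda_\ell)$. The gradient flow of some finite ReLU network on $Y$ has a solution with constant gates and output $\sum_\ell\lambda_\ell(t)Y_\ell$. Its neurons are rectangles from Theorem 4.2(b).*

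*(b) For even $C$, the minimum squared norm of a network with output $Y$ is $2\|Y\|_*/\kappa_0$. In every minimizer, every nonzero neuron is a rectangle with $|I|=N/2$ and $|S|=C/2$.*

*(c) Let $C\le N$ be even, and take any minimum-norm ReLU network with output $Y^{\rm raw}$, with no separate linear pathway. The neurons gated by sets with $\big||S|/C-\frac12\big|\ge\delta$ carry at most a fraction $K\delta^{-2}C^{-1/2}$ of its squared norm, where $K$ is absolute.*

> **Proof Sketch:** The winners of one level receive no gradient from the others. They are also winners for the whitened task, which therefore certifies their optimality. Fitting the linear part adds only a lower-order cost. See Appendix F.

## 7 Discussion

On the tasks studied here, the gates of a ReLN can be computed from the data and are the ones that gradient descent finds. The resulting selectivity is mixed and structured, and its degree is one half.

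The results have three limits. First, for unwhitened hierarchies we follow random initialization through one stage only. Neurons that lose one race may enter the next with a head start, and we do not claim that random weights follow all of Theorem 6.1(a). Second, the required width depends on the probability of drawing a winner, which we have not bounded in terms of $N$ and $C$. Third, our dynamical results keep the common pathway separate. In the simulations of Jarvis et al., that pathway is built from ReLU neurons that are already large when contextual learning begins. Our theorems do not contradict those simulations. They show that the $C-1$ pattern is not selected by a race on the residual, nor by minimum norm when there are many contexts. The history of the already large neurons is a natural place to look for its cause.

## Appendix A: Stability of the Winners

Put $B_g=\kappa\,\mathrm{Id}-M_g(Y)$, $D_g(z)=\frac12\langle z,B_gz\rangle$ and $b=\max_{g\in[0,1]^n}\|B_g\|_{\rm op}$. If $g$ is a gate of $z$, then $D_g(z)=D(z)$.

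Josz & Lai (2022) prove qualitative stability of strict local minima under the subgradient method. We need a Lipschitz bound at minima that are not isolated. The last step below is the standard quasi-Fejér argument.

**Lemma A.1.** *There is $K_0$, depending only on the data, with the following property. Suppose $z_{k+1}=z_k-\alpha_kB_{g_k}z_k+e_k$, where $\alpha_k\ge0$ and $g_k$ is a gate of $z_k$. For every winner $z^*$ and all $k_1\ge k_0$,*
$$\|z_{k_1}-z^*\|\le K_0\Big(\|z_{k_0}-z^*\|+\sum\|e_k\|+\big(\sum\alpha_k^2\|z_k\|^2\big)^{1/2}\Big),$$
*with sums over $k_0\le k<k_1$.*

**Proof.** Take any $\beta>\|z_{k_0}-z^*\|+\sum\|e_k\|+b(\sum\alpha_k^2\|z_k\|^2)^{1/2}$. The linear forms $\varphi_i(a,w)=w^\top x_i/\|x_i\|$ are 1-Lipschitz.

*Step 1: move $z^*$ onto nearby kinks.* Let $g^*_i=1[\varphi_i(z^*)>0]$. Let $\mathcal L$ be the common kernel of the $\varphi_i$ that vanish at $z^*$. On $\mathcal L$ near $z^*$ we have $D_{g^*}=D\ge0$, with equality at $z^*$. So $z^*$ lies in
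$$\mathcal N=\{z\in\mathcal L:B_{g^*}z\perp\mathcal L\},$$
a subspace on which $D_{g^*}=0$.

Only finitely many subspaces $\mathcal N$ arise. Hence there is $H$, depending only on the data, with this property: for every index set $J$, each $z\in\mathcal N$ lies within $H\max_{i\in J}|\varphi_i(z)|$ of $\mathcal N\cap\bigcap_{i\in J}\ker\varphi_i$.

Put $\Lambda=3H+2$. One of the $n+1$ intervals $(\beta\Lambda^s,\beta\Lambda^{s+1}]$, $0\le s\le n$, contains no $|\varphi_i(z^*)|$. Call it $(r,\Lambda r]$, and let $J=\{i:|\varphi_i(z^*)|\le r\}$. We obtain $\bar z\in\mathcal N$ with $\|\bar z-z^*\|\le Hr$ and $\varphi_i(\bar z)=0$ on $J$. Off $J$, the signs are unchanged and $|\varphi_i(\bar z)|>2(H+1)r$. Thus $g^*$ is a gate of $\bar z$, and $D(\bar z)=0$.

*Step 2: reflect.* Suppose $\|z-\bar z\|\le(H+1)r$, and let $g$ be a gate of $z$. Off $J$, the points $\bar z$, $z$ and $2z-\bar z$ have the same signs. On $J$, we have $\varphi_i(\bar z)=0$ and $\varphi_i(2z-\bar z)=2\varphi_i(z)$. So $g$ is a gate of all three points, and
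$$2\langle B_gz,z-\bar z\rangle=D_g(2z-\bar z)-D_g(\bar z)=D(2z-\bar z)\ge0.$$

*Step 3: iterate.* While $\|z_k-\bar z\|\le(H+1)r$, Step 2 gives
$$\|z_{k+1}-\bar z\|\le\big(\|z_k-\bar z\|^2+b^2\alpha_k^2\|z_k\|^2\big)^{1/2}+\|e_k\|.$$
For $x,y\geq0$ we have $\sqrt{(x+y)^2+s^2}\le x+\sqrt{y^2+s^2}$. By induction, $\|z_k-\bar z\|\le Hr+\beta\le(H+1)r$ for $k_0\le k\le k_1$. Hence $\|z_{k_1}-z^*\|\le(2H+1)\Lambda^n\beta$. ∎

From now on, $\eta_*<\min\{1,\,1/b,\,1/(4\kappa),\,1/(5K_0)\}$.

**Lemma A.2.** *Let $\zeta_0=\xi$ be standard Gaussian and $\zeta_{k+1}=\zeta_k-\alpha_kB_{g_k}\zeta_k$, where $\alpha_k=\eta_k/(1+\kappa\eta_k)$ and $(g_k)_i=1[\varphi_i(\zeta_k)>0]$. Then:*

1. *$\|\zeta_k\|\le2\|\xi\|$, and $\zeta_k$ converges to a winner $\zeta_\infty$.*
2. *Almost surely no $\varphi_i(\zeta_k)$ vanishes, and the law of $\zeta_\infty$ is invariant under symmetries.*
3. *For each unit winner $z^*$, we have $\|\zeta_\infty-z^*\|\le5K_0\eta_*$ with positive probability.*

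**Proof.** We have
$$\|\zeta_{k+1}\|^2\le(1+b^2\alpha_k^2)\|\zeta_k\|^2-4\alpha_kD(\zeta_k).$$
This gives the norm bound and $\sum\alpha_kD(\zeta_k)<\infty$. Since $\sum\alpha_k=\infty$, a subsequence converges to a winner. Lemma A.1, started far along that subsequence, shows that the whole sequence converges.

For each $k$, $\zeta_k$ is the image of $\xi$ under one of finitely many invertible matrices. It therefore avoids the kinks almost surely. Off the kinks, the recursion commutes with symmetries, and symmetries preserve the Gaussian law.

For the last claim, apply Lemma A.1 on the event $\|\xi-z^*\|\le\eta_*$, where $\|\zeta_k\|\le4$. ∎

## Appendix B: Proof of Theorem 3.1

Constants $K$ depend only on the data and the step sizes.

The matrix $\mathbb Ef(\zeta_\infty)$ is equivariant with columns in $U$, so it equals $\gamma Y^\star$ for some $\gamma$. Pairing with $Y$ gives $\gamma\|Y^\star\|^2=\frac\kappa2\mathbb E\|\zeta_\infty\|^2>0$. Define $\omega=\zeta_\infty/\sqrt\gamma$. All its moments are finite.

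Every winner $(a,w)$ satisfies
$$(Y-Y^\star)h(w)=0,\qquad(Y-Y^\star)^\top a=0,\tag{4}$$
because $Yh(w)=\kappa a\in U$.

**The amplitude.** Set $r_0=\epsilon\sqrt{\gamma m}<1$ and $r_{k+1}=r_k(1+\kappa\eta_k(1-r_k^2))$. Then
$$1-r_{k+1}^2=(1-r_k^2)\big(1-2\kappa\eta_kr_k^2-\kappa^2\eta_k^2r_k^2(1-r_k^2)\big).$$
It follows that $r_k\in(0,1)$ and
$$2\kappa\sum_{i<k}\eta_ir_i^2\le-\log(1-r_k^2).\tag{5}$$
It also follows that $\log\frac{r_k^2}{1-r_k^2}-2\kappa t_k$ has increments $O(\eta_k^2)$, uniformly in $\epsilon$. For fixed $k$, we have $r_k/r_0\to\prod_{i<k}(1+\kappa\eta_i)$ as $\epsilon\to0$. Therefore
$$\sup_k|r_k^2-\lambda(t_k)|\to0,\qquad\text{where }\ \Gamma^{-1}=\gamma\prod_i(1+\kappa\eta_i)^2e^{-2\kappa\eta_i}.\tag{6}$$

**Part (a).** Write $\theta_{j,k}=r_kz_{j,k}/\sqrt m$ and $\Xi_k=\frac1m\sum_jf(z_{j,k})-Y^\star$. Then
$$Y-F_k=(1-r_k^2)Y+r_k^2(Y-Y^\star-\Xi_k).$$
Substituting into (1) shows that each $z_{j,k}$ obeys the recursion of Lemma A.1, with
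$$\alpha_k=\frac{\eta_k(1-r_k^2)}{1+\kappa\eta_k(1-r_k^2)},\qquad e_{j,k}=\frac{\eta_kr_k^2\,M_{g_{j,k}}(Y-Y^\star-\Xi_k)z_{j,k}}{1+\kappa\eta_k(1-r_k^2)}.$$
By (4) and the Lipschitz continuity of $h$,
$$\|e_{j,k}\|\le K\eta_kr_k^2\big(\|z_{j,k}-\omega_j\|+\|\Xi_k\|\,\|z_{j,k}\|\big).$$

For large $m$, Chebyshev's inequality gives, with probability at least $1-\delta$,
$$\frac1m\sum_j\|\omega_j\|^2\le K,\qquad\Big\|\frac1m\sum_jf(\omega_j)-Y^\star\Big\|\le\nu:=\frac K{\sqrt{\delta m}}.$$
Work on this event. Put $E_k^2=\frac1m\sum_j\|z_{j,k}-\omega_j\|^2$ and $\vartheta_k^2=\sum_{i\ge k}\eta_i^2$. When $E_k\le1$, Cauchy–Schwarz gives $\|\Xi_k\|\le\nu+KE_k$.

Apply Lemma A.1 to each neuron with $z^*=\omega_j$, and use Minkowski's inequality. If $E_i\le1$ for $k_0\le i<k$, then
$$E_k\le K(E_{k_0}+\vartheta_{k_0})+K\sum_{i=k_0}^{k-1}\eta_ir_i^2(\nu+E_i).$$
While $r_k^2\le1-\delta/2$, Grönwall's inequality and (5) yield
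$$E_k\le K(2/\delta)^K(E_{k_0}+\vartheta_{k_0}+\nu).\tag{7}$$

Fix $k_0$ and let $\epsilon\to0$. The iterates of Lemma A.2 avoid the kinks, so $z_{j,k_0}\to\zeta_{k_0}(\xi_j)/\sqrt\gamma$. Hence $\lim_{k_0\to\infty}\lim_{\epsilon\to0}(E_{k_0}+\vartheta_{k_0})=0$.

For large $m$, large $k_0$ and small $\epsilon$, the right side of (7) is below $1$, so the condition $E_i\le1$ propagates. Now (6) and (7) prove (a) for $k\ge k_0$. For $k<k_0$, both the weights and $\lambda(t_k)$ tend to zero.

**Part (b).** Choose $n$ unit winners with linearly independent activities. Reduce $\eta_*$ so that independence survives perturbations of size $5K_0\eta_*$. By Lemma A.2, the activity of $\omega$ then has a positive definite second moment.

Consequently there are $\mu,\rho_0>0$, independent of $m$, for which the following holds with probability tending to one as $m\to\infty$. On the closed ball $\mathcal K$ of radius $\rho_0$ about $(\omega_j/\sqrt m)_j$,
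$$\sum_jh(w_j)h(w_j)^\top\succeq\mu\,\mathrm{Id}.$$

*Claim.* Fix $m$ and $\mathcal K$, and write $R_k=Y-F_k$. If the steps are small enough, every run of (1) from $k$ to $k'$ that stays in $\mathcal K$ and lasts a time $t\le2/\mu$ satisfies
$$\|R_{k'}\|\le\big(e^{-\mu t}+\tfrac1{10}\big)\|R_k\|.$$

Suppose not, and take counterexamples whose largest steps tend to zero. Their initial residual norms $\rho$ are positive, since otherwise the run is stationary. Each step moves the weights by $O(\eta\|R\|)$, and $F$ is Lipschitz on $\mathcal K$. So $\|R\|=O(\rho)$ throughout.

Interpolate linearly in time. The weights, $R/\rho$, and the changes since the start in $X^\top w_j/\rho$ and $h(w_j)/\rho$ are uniformly Lipschitz. Pass to a subsequence on which these converge uniformly, the durations converge, the initial values of $X^\top w_j/\rho$ converge in $[-\infty,\infty]^n$, and the gates converge weak-\* to $\bar g_j$. Let $\tilde R$ be the limit of $R/\rho$.

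The limiting scaled preactivations have velocity $\pi_j=X^\top X(\bar g_j\odot\tilde R^\top a_j)$. Where one of them is positive its limiting gate is $1$, and where it is negative the gate is $0$. Where it is zero, its velocity vanishes almost everywhere. So the limiting scaled activities have velocity $\bar g_j\odot\pi_j$ almost everywhere. It follows that
$$\frac d{dt}\tfrac12\|\tilde R\|^2=-\sum_j\|\tilde Rh(w_j)\|^2-\sum_j\|X(\bar g_j\odot\tilde R^\top a_j)\|^2\le-\mu\|\tilde R\|^2.$$
Thus $\|\tilde R(t)\|\le e^{-\mu t}$, a contradiction. This proves the claim.

Apply (a) with a parameter $\delta'$, and let $k_1$ be the last step it covers. As $\epsilon\to0$ we have $k_1\to\infty$, so all later steps become small. At step $k_1$, both $\|R_{k_1}\|$ and the distance to the center of $\mathcal K$ are at most $K\delta'+2K_{\delta'}/\sqrt m$.

Split later time into blocks of length between $1/\mu$ and $2/\mu$. While the run stays in $\mathcal K$, the residual halves over each block and grows by at most a factor $1.1$ within it. The remaining path therefore has length at most $K\sum\eta_k\|R_k\|\le K\|R_{k_1}\|$.

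For small $\delta'$ and large $m$, the run never leaves $\mathcal K$, converges to zero loss, and has $d_k\le\delta$ throughout. Its final squared norm is close to $\frac1m\sum\|\omega_j\|^2$, which tends to $\mathbb E\|\omega\|^2=2\|Y\|^2/\kappa$. Summing (2) over neurons shows that no interpolating network has squared norm below this value. ∎

## Appendix C: Proofs of Proposition 3.2 and Corollary 3.3

**Proposition 3.2.** The set $\{B_g\omega:g\text{ a gate of }\omega\}$ is compact and convex. If it omits zero, some $e$ satisfies $\langle B_g\omega,e\rangle<0$ for every gate $g$ of $\omega$. One such $g$ is also a gate of $\omega+se$ for all small $s>0$. Then $D(\omega+se)<0$, contradicting (2). So some gate has $B_g\omega=0$.

The mean of a finite-dimensional random vector lies in the convex hull of its range. Since $f$ is homogeneous, $Y^\star=\mathbb Ef(\omega)$ is a finite sum $\sum_lf(\omega_l)$ over winners.

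At the weights $\sqrt\lambda\,\omega_l$, the residual is $(1-\lambda)Y+\lambda(Y-Y^\star)$. By (4), the velocity of neuron $l$ is $\kappa(1-\lambda)\sqrt\lambda\,\omega_l$. This is the derivative of $\sqrt\lambda\,\omega_l$. ∎

**Corollary 3.3.** Flipping the signs of $x_1$ and $x_2$ gives symmetries that act transitively on the data. An equivariant row vector is therefore determined by one entry, which gives Assumption 2.1.

For unit $w$, the speed is at most the larger of the two class sums
$$\sigma(w^\top x)+\sigma(w^\top x')=\max\{0,\ w^\top x,\ w^\top x',\ w^\top(x+x')\}.$$
Here $\|x\|=\|x'\|=\sqrt{2+\Delta^2}$ and $x+x'=\pm2\Delta e_3$. The bound $\kappa$ can be reached only when $w$ points along a longest one of these vectors. It is then reached, because the other class is inactive. ∎

## Appendix D: Proof of Lemma 4.1

Let $n_\tau=N-|I_\tau|$ and $c_\tau=|S_\tau|$. These count the numbers $u_i$ and $-v_c$ that are at most $\tau$. We have
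$$h=\int1_{I_\tau}1_{S_\tau}^\top\,d\tau.$$
For $\tau<\tau'$, the sets are nested, so
$$\langle P1_{I_\tau},P1_{I_{\tau'}}\rangle=\frac{n_\tau(N-n_{\tau'})}N,\qquad\langle P1_{S_\tau},P1_{S_{\tau'}}\rangle=\frac{c_\tau(C-c_{\tau'})}C.$$
Hence
$$\|PhP\|^2=2\iint_{\tau<\tau'}\frac{n_\tau c_\tau(N-n_{\tau'})(C-c_{\tau'})}{NC}.$$

Let $\mathcal V\le\|w\|^2$ be the sum of squared deviations of the $N+C$ numbers from their mean. The same computation, which is Hoeffding's covariance identity, gives
$$\mathcal V=2\iint_{\tau<\tau'}\frac{(n_\tau+c_\tau)(N+C-n_{\tau'}-c_{\tau'})}{N+C}.$$

Put $\psi(x,y)=xy/(x+y)$. Where the second integrand vanishes, so does the first. Elsewhere, since $\psi$ is nondecreasing in each argument, their ratio is
$$\frac{N+C}{NC}\psi(n_\tau,c_\tau)\,\psi(N-n_{\tau'},C-c_{\tau'})\le\frac{N+C}{NC}\psi(n_\tau,c_\tau)\,\psi(N-n_\tau,C-c_\tau).\tag{8}$$

The right side is the value of $\|PhP\|^2/\mathcal V$ for the rectangle $(I_\tau,S_\tau)$. For a rectangle whose two values differ by one,
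$$\|PhP\|^2=NCp(1-p)q(1-q),\qquad\mathcal V=Np(1-p)+Cq(1-q)+\tfrac{NC}{N+C}(p+q-1)^2.$$
So the right side of (8) is $\varrho(I_\tau,S_\tau)$. This proves the inequality, and shows that rectangles attain it.

Conversely, suppose equality holds and $PhP\neq0$. Then $\mathcal V=\|w\|^2>0$, so the mean is zero and there are at least two values. If there were three or more, take $\tau$ and $\tau'$ in different gaps. The left side of (8) would be zero or strictly less than the right side, because $\psi$ is strictly increasing on positive arguments. This contradicts equality. ∎

## Appendix E: Proof of Theorem 4.2

**Winners in (a).** Here $\|Yh\|=\|PhP\|$, so Lemma 4.1 identifies the winners. For even $N$ and $C$, (3) is uniquely minimized at $p=q=\frac12$.

For even $N$ and odd $C$,
$$\kappa_0^{-2}=\frac4N+\frac{4C}{C^2-1}+\frac4{(N+C)(C^2-1)}.$$
An unbalanced $S$ with $\varrho>0$ requires $C\ge5$. It gives $1/\varrho\ge\frac4N+\frac{4C}{C^2-9}>\kappa_0^{-2}$, so it cannot win.

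**Winners in (b).** Let $h_i$ denote row $i$ of $h$. For two items $i,i'$, form an auxiliary neuron with the same $v$ and with $N/2$ copies each of $u_i$ and $u_{i'}$. Its sets $I_\tau$ have size $0$, $N/2$ or $N$. At $p=\frac12$, (3) increases strictly with $|q-\frac12|$. Lemma 4.1 therefore gives
$$\tfrac N4\|P(h_i-h_{i'})\|^2\le\kappa_0^2\Big(\tfrac N2(u_i^2+u_{i'}^2)+\|v\|^2\Big).\tag{9}$$

Choose a uniform node of depth $\ell-1$. Choose $i$ and $i'$ independently and uniformly from its two children. Given the node, $\mathbb E\|P(h_i-h_{i'})\|^2$ is the squared difference of the two child means plus the two within-child variances. Averaging (9) gives
$$\|P_\ell hP\|^2+\tfrac12\sum_{\ell'>\ell}\|P_{\ell'}hP\|^2\le\kappa_0^2\|w\|^2.$$
Since $s_{\ell'}^2<s_\ell^2/2$ for $\ell'>\ell$, every speed is at most $s_\ell\kappa_0$.

Suppose $w\ne0$ attains this speed. Then $v\neq0$, and (9) is an equality for every pair. So each auxiliary neuron is a rectangle with balanced $S$, and $u_i,u_{i'}$ take its two different values. These are the two values of $-v$, so they are common to all pairs. Thus $u$ is constant on each child, and siblings take different values. The numbers $u_i,-v_c$ have the same mean as in the auxiliary neurons, namely zero. So $w$ is one of the stated rectangles.

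Conversely, each stated rectangle has $P1_I$ in the range of $P_\ell$, and so has speed $s_\ell\kappa_0$.

**Assumption 2.1.** In (b), tree automorphisms and context permutations are symmetries. If a matrix commutes with them, its entry at $((i,c),(i',c'))$ depends only on the depth of the last common ancestor of $i,i'$ and on whether $c=c'$. These matrices form a space of dimension $2(L+1)$. It is spanned by $P_{\ell'}\otimes P$ and $P_{\ell'}\otimes(\mathrm{Id}-P)$ for $0\le\ell'\le L$, where $P_0=\mathrm{Id}-P$.

By the description of the winners, $U$ lies in the column space of $Y_\ell$. Let $F$ be equivariant with columns in $U$. Then $Y_\ell^\top F$ commutes with these symmetries, and its columns lie in the range of $P_\ell\otimes P$. So it is a multiple of $P_\ell\otimes P$, and $F$ is a multiple of $Y_\ell$. Applying this to $Y^\star\neq0$ shows that $U$ is the whole column space of $Y_\ell$, and that $Y^\star=Y_\ell$.

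In (a), the same argument with all item permutations gives a four-dimensional commuting space, and $Y^\star=Y$. The permutations of a nonconstant indicator vector span the whole space. So the permutations of one winning activity $1_I1_S^\top$ span $\mathbb R^{N\times C}$, as Theorem 3.1(b) requires.

**Equal shares.** In (b), the symmetries act transitively on the winning rectangles with a given $|S|$. Also $YX^\top=0$, so $D$ is even in $w$. The proof of Lemma A.2 then shows that the law of $\omega$ is invariant under $(a,w)\mapsto(a,-w)$. This map replaces $I$ and $S$ by their complements, which exchanges the two balanced sizes. ∎

## Appendix F: Proof of Theorem 6.1

**(a)** For each $\ell$, Proposition 3.2 and Theorem 4.2(b) give finitely many winners whose outputs sum to $Y_\ell$, together with their gates. Each such winner $\omega=(a,w)$ has $Y_{\ell'}h(w)=0$ and $Y_{\ell'}^\top a=0$ for $\ell'\ne\ell$. Hence
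$$M_g\Big(\sum_{\ell'}(1-\lambda_{\ell'})Y_{\ell'}\Big)\omega=s_\ell\kappa_0(1-\lambda_\ell)\,\omega.$$
So the neurons $\sqrt{\lambda_\ell(t)}\,\omega$, taken over all levels, solve the gradient flow.

**(b)** The labels $\bar Y=\sum_\ell Y_\ell/s_\ell$ are whitened, so their top speed is $\kappa_0$. By (2), every network with output $Y$ satisfies
$$\|Y\|_*=\langle\bar Y,Y\rangle\le\tfrac{\kappa_0}2\sum_j\|\theta_j\|^2.$$
Equality holds exactly when every neuron is a winner for $\bar Y$. The network from (a) with all $\lambda_\ell=1$ attains it, since level $\ell$ has squared norm $2\|Y_\ell\|^2/(s_\ell\kappa_0)=2\|Y_\ell\|_*/\kappa_0$. Theorem 4.2(a) then describes the neurons of every minimizer.

**(c)** Write $Y^{\rm raw}-Y=VX$. We may take the item columns of $V$ to be $(Ae_i,\ C^{-1}\mathbf 1\otimes Ae_i)$ and the context columns to be $(0,\ Pe_c\otimes A\mathbf 1/N)$. Since
$$\|A\|_*=\sqrt{2N-1}+\sum_\ell2^{\ell-1}s_\ell=O(N),$$
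we have $\|V\|_*\le\sqrt2\|A\|_*+\sqrt2\,C=O(N)$.

Using $\sigma(z)-\sigma(-z)=z$ on each singular direction, a ReLU network computes $VX$ with squared norm $4\|V\|_*$. By (b) and $\kappa_0\le\sqrt C/2$, the minimum squared norm $Z$ for the raw labels satisfies
$$\kappa_0Z\le2\|Y\|_*+O(N\sqrt C).$$

If a neuron is gated by $S$, then $S_\tau=S$ whenever $I_\tau$ is neither empty nor full. If also $|q-\frac12|\ge\delta$, then (3) and $C\le N$ give
$$1/\varrho\ge\kappa_0^{-2}+16\delta^2/C\ge\kappa_0^{-2}(1+2\delta^2).$$
Necessarily $\delta\le\frac12$, so by Lemma 4.1 its speed for $\bar Y$ is at most $\kappa_0(1-\delta^2/2)$.

Suppose such neurons carry a fraction $\pi$ of $Z$. Then
$$2\|Y\|_*=2\langle\bar Y,Y^{\rm raw}\rangle\le\kappa_0Z\,(1-\pi\delta^2/2).$$
Combining the two bounds on $\kappa_0Z$ with $\|Y\|_*\ge(N-1)(C-1)$ gives $\pi\delta^2=O(C^{-1/2})$. ∎
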